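# On Strong Sufficient Statistics for Stationary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vereshchagin (CiE 2013) showed that a string drawn from a suitable finite set is likely to be *strange*: its strong sufficient statistics are all much more complex than its minimal sufficient statistic. His experiment depends on the length $n$, and his gaps are linear in $n$. We determine how large the gaps can be when one stationary source has to serve all lengths.

Let $g$ be computable and nondecreasing, with $g(n)/n$ nonincreasing and $g(n)/\log n\to\infty$. If $\sum g(n)/n^2$ converges, there is a non-computable ergodic binary source with the following property. Almost surely, every long enough sample has a minimal sufficient statistic of complexity $(1+o(1))g(n)$, while all its $g(n)$-strong $g(n)$-sufficient statistics have complexity at least $0.98n$. If the series diverges, every stationary source almost surely yields infinitely many samples with a $g(n)$-strong $O(\log n)$-sufficient statistic of complexity below $g(n)$. So the gap $n/\log^{1.01}n$ is possible and the gap $n/\log n$ is not. We extend this criterion to three separate parameters, and show that without stationarity the gaps can be linear at all large lengths.

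## 1 Introduction

### 1.1 Sufficient statistics

A *model* for a binary string $x$ is a finite set $A$ of strings that contains $x$. Describing first $A$ and then the position of $x$ in $A$ wastes
$$\operatorname{def}(x,A)=C(A)+\log|A|-C(x)$$
bits, where $C$ is Kolmogorov complexity. If $\operatorname{def}(x,A)\le\varepsilon$, the model is an *$\varepsilon$-sufficient statistic* for $x$. A sufficient statistic of least complexity is called *minimal* (an MSS). It is meant to keep the regularities of $x$ and discard the noise [4, 11]. The notion makes sense when this least complexity is stable over a wide range of $\varepsilon$.

### 1.2 Strong sufficient statistics and strange strings

A sufficient statistic can be obtained from $x$ by a short program, but that program may diverge on other data. Let $CT(A|x)$ be the least length of a program that maps $x$ to $A$ and halts on every input. Following Vereshchagin [8, 9], we call $A$ *$\varepsilon$-strong* if $CT(A|x)\le\varepsilon$, and *$\varepsilon$-good* if it is both $\varepsilon$-strong and $\varepsilon$-sufficient.

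Theorem 1 of [8] provides *strange* strings, which have an MSS but no strong one. For example, a string of length $n$ may have an MSS of complexity about $n/3$, while its $\varepsilon$-good models have complexity at least about $2n/3$, even for $\varepsilon$ close to $n/3$. The paper then asks whether a statistical experiment is likely to produce such strings. Its Theorem 2 shows that uniform sampling from a specially built subset of $\{0,1\}^n$ does. For later work on strong models see [6, 9, 10].

### 1.3 Stationary sources

That answer uses a new experiment for each $n$. In the usual statistical setting one source is fixed, typically a stationary one, and is observed for longer and longer. Can its samples be strange at every large length, and with what gaps?

Ay, Müller and Szkoła [1] rule out linear gaps. For every stationary source and every $\eta>0$, almost surely all long samples have an $\eta n$-sufficient statistic of complexity $O(\log n)$. (They state this for probabilistic models, but the models in their proof are finite sets.) Their theorem gives no rate.

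Two related results point the other way. Shields [7] proved that ergodic sources admit no universal redundancy rate. Dębowski [3] studied ergodic sources whose samples of length $n$ reveal $n^\beta$ bits of a fixed random sequence, for some $0<\beta<1$. Neither result concerns strong statistics. We know of no earlier stationary source with strange samples, and of no earlier sharp rate even for ordinary sufficient statistics.

### 1.4 Our results

For sufficiently regular $g$, a stationary source can keep all the gaps at $g(n)$ for all large $n$ if and only if
$$\sum_n g(n)/n^2<\infty .$$
For instance, there is one ergodic source whose long samples almost surely have complexity at least $0.99n$ and an MSS of complexity $(1+o(1))\,n/\log^2n$. Such a sample is almost entirely noise. Nevertheless, an $O(\log n)$-good model can discard only $O(\log^3 n)$ bits of it.

The construction (Theorem 1) and the impossibility result (Theorem 2) match in a more general setting, where strength, complexity and sufficiency have separate bounds. Theorem 3 shows that the threshold is caused by stationarity.

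From [8] we take the idea of making the true model look random to all short total programs. We carry it out with parity checks in the minimal-span form known from trellis theory [5], and fix their coefficients by the method of conditional expectations. One half of the impossibility proof uses the observation, central to [3], that information shared by many blocks need be paid for only once. The series $\sum g(n)/n^2$ is familiar from the de Bruijn–Erdős theorem on nearly subadditive sequences [2].

## 2 Preliminaries

Logarithms are binary. We fix a universal machine $U(p,y)$ and a computable bijection between finite sets of strings and strings. We also fix an integer $c_0\ge 0$ such that $CT(A|x)\le C(A)+c_0$ for all $A$ and $x$. Symmetry of information is used with logarithmic precision.

Let $\Omega_s$ be the number of strings of complexity at most $s$. From $s$ and $\Omega_s$ one can list all these strings. We need three known facts, in which $x$ has length $n$.

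- **(F1)** $C(\Omega_s)=s+O(\log s)$ and $C(\Omega_t|\Omega_s)\le\max(t-s,0)+O(\log(s+t))$. See [6, Lemmas 9 and 21].
- **(F2)** If $B\ni x$ and $\operatorname{def}(x,B)=O(n)$, then some $S\ni x$ satisfies $\operatorname{def}(x,S)\le\operatorname{def}(x,B)+O(\log n)$ and $C(\Omega_{C(S)}|B)=O(\log n)$. See [11, Theorem VIII.4] and [6, Theorem 8 and Lemma 9].
- **(F3)** If $x\in A\subseteq\{0,1\}^n$ and $C(A)=O(n)$, then some $S\ni x$ satisfies $C(S)\le C(A)+O(\log n)$ and $\operatorname{def}(x,S)\le\log|A|-C(x|A)+O(\log n)$. See [11] and [10, Section 3.4].

A *source* is a probability measure on infinite binary sequences. Its *sample of length $n$* consists of the first $n$ bits. A source is *stationary* if it is shift invariant, and *ergodic* if in addition every shift-invariant event has probability 0 or 1. By ergodic decomposition, a Borel event of probability 1 for some stationary source also has probability 1 for some ergodic source.

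A function $f$ from positive integers to positive rationals is *admissible* if it is computable and nondecreasing, $f(n)/n$ is nonincreasing, and $f(n)/\log n\to\infty$. In examples, an expression such as $n/\log^2n$ stands for an admissible function asymptotic to it. Bounds written $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters, but not on the sample or the model.

## 3 Results

Let $l\le i\le d$ be admissible functions. They will bound strength, complexity and deficiency, respectively. Put
$$n_0=1,\qquad n_{k+1}=\min\{n: l(n)\ge 2\,i(n_k)\},\qquad \delta_k=d(n_k)/n_k .$$
Since $l(n_{k+1})\ge 2l(n_k)$ and $l(n)/n$ does not increase, we have $n_{k+1}\ge2n_k$.

**Theorem 1.** *Let $l\le i\le d$ be admissible and let $\sum_k\delta_k<\infty$. There is an ergodic source such that almost surely, for all large $n$, the sample $x$ of length $n$ has $C(x)\ge0.99n$ and*

*(a) $x$ has an $O(\log n)$-sufficient statistic of complexity at most $(1+o(1))\,i(n)$;*

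*(b) $x$ has no $d(n)$-sufficient statistic of complexity at most $l(n)$;*

*(c) every $l(n)$-strong $d(n)$-sufficient statistic for $x$ has log-cardinality $o(n)$, and hence complexity at least $C(x)-o(n)$.*

*If moreover $l(n)\ge n^\alpha$ for some $\alpha>0$ and all large $n$, then also*

*(d) for $\log n\le\varepsilon\le l(n)$, every $\varepsilon$-good model for $x$ has log-cardinality $O\big(\varepsilon\,(n/d(n)+\log n)\big)$.*

Convergence is necessary already for (a) and (b), even if they are weakened by constant factors.

**Theorem 2.** *Let $l\le i\le d$ be admissible and let $\sum_k\delta_k=\infty$. Fix a stationary source and a constant $c\ge1$. Almost surely, each of the following holds for the sample $x$ of length $n$ for infinitely many $n$.*

*(i) Either $x$ has no $(c\log n)$-sufficient statistic of complexity at most $c\,i(n)$, or it has a $(d(n)/c)$-sufficient statistic of complexity at most $l(n)/c$.*

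*(ii) If $i=d$, then $x$ has a $(d(n)/c)$-sufficient statistic of complexity at most $l(n)/c$.*

*(iii) The string $x$ has an $O(\log n)$-sufficient statistic of complexity at most $d(n)/c$.*

When the three functions coincide, the criterion becomes an integral test.

**Corollary 1.** *Let $g$ be admissible.*

*If $\sum g(n)/n^2<\infty$, there are an ergodic source and a constant $c$ such that almost surely the following holds for all large $n$. For every $\varepsilon\in[c\log n,\,g(n)]$, the least complexity of an $\varepsilon$-sufficient statistic for the sample $x$ is $(1+o(1))g(n)$. Every $g(n)$-good model for $x$ has complexity at least $C(x)-o(n)\ge0.98n$.*

*If $\sum g(n)/n^2=\infty$, then for every stationary source, almost surely infinitely many samples have a $g(n)$-strong $O(\log n)$-sufficient statistic of complexity at most $g(n)/2$.*

*Proof.* Take $l=i=d=g$. On $[n_k,n_{k+1})$ we have $g(n_k)\le g(n)<2g(n_k)$. The sum of $n^{-2}$ over this interval lies between $1/(2n_k)$ and $2/n_k$. So $\sum g(n)/n^2$ and $\sum\delta_k$ converge together. Apply Theorem 1, or Theorem 2(iii) with $c=2$. In the second case, a model of complexity at most $g(n)/2$ is $g(n)$-strong for large $n$. ∎

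Other parameters give other thresholds. Let $\beta>0$. In each row below, the recursion for $n_k$ gives $\delta_k=\Theta(k^{-\beta})$. Hence a stationary source with properties (a)–(c) exists exactly when $\beta>1$.

| $l(n)$ | $i(n)$ | $d(n)$ |
|---|---|---|
| $d(n)$ | $d(n)$ | $n/(\log n)^\beta$ |
| $\sqrt n$ | $\sqrt n$ | $n/(\log n)^\beta$ |
| $\sqrt n$ | $d(n)$ | $n/(\log\log n)^\beta$ |
| $\log^2n$ | $\log^2n$ | $n/(\log\log n)^\beta$ |
| $\log^2n$ | $d(n)$ | $n/(\log^*n)^\beta$ |

By Theorem 2(ii), in the rows with $i=d$ the threshold is sharp for property (b) alone.

*Remark 1.* The proof of Theorem 1 gives more. Let $K$ be any infinite set of indices with $\sum_{k\in K}\delta_k<\infty$. Then the conclusion holds for all large $n$ in $\bigcup_{k\in K}[n_k,n_{k+1})$. Such a set $K$ exists whenever $d(n)=o(n)$. So every admissible sublinear gap is possible at infinitely many lengths, and the deficiency $\eta n$ in [1] cannot be replaced by any admissible sublinear function.

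*Remark 2.* The source in Theorem 1 cannot be computable, since long samples of a computable source almost surely have $O(\log n)$-sufficient statistics of complexity $O(\log n)$. We do not know whether it can be made mixing.

Without stationarity, linear gaps are possible at all large lengths simultaneously.

**Theorem 3.** *Let $\gamma=10^{-6}$. There is a non-stationary source such that almost surely, for all large $n$, the sample $x$ of length $n$ has the following properties:*

*(a) it has an $O(\log n)$-sufficient statistic of complexity at most $1.1\gamma n$;*

*(b) it has no $\gamma n$-sufficient statistic of complexity at most $\gamma n$;*

*(c) all its $\gamma n$-good models have complexity at least $0.98n$.*

## A Appendix: Proofs

We prove Theorem 1 in the form given in Remark 1. The source outputs a random solution of an infinite system of parity checks, arranged in sparse periodic layers.

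Each layer is responsible for an interval of lengths $n$. Its coefficients look random to total programs of length $l(n)$, yet have complexity at most about $i(n)$. Layers of much larger complexity have checks too long to fit into the sample, and they have no effect on its distribution.

### A.1 The source

Choose integers $w_k\to\infty$ with $w_0=4$ and $w_{k+1}-w_k\in\{0,1\}$, growing so slowly that $\sum_{k\in K}w_k^3\delta_k<\infty$. Neither this sequence nor $K$ has to be computable. After deleting finitely many elements of $K$, we may assume that the sum is at most $1/800$, and that $d(n_k)\ge1$ and $2d(n_k)+c_0<n_k$ for all $k\in K$. Note that $d(n)=o(n)$.

For $k\in K$, cut $[n_k,n_{k+1})$ into maximal intervals on which $\lfloor w_k\,l(n)/i(n_k)\rfloor$ is constant. There are at most $2w_k$ of them, because $l(n)<2i(n_k)$ there. Number all the resulting intervals from left to right as $J_r=[a_r,b_r]$, $r=1,2,\dots$

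If $J_r$ comes from the index $k$, write $w=w_k$ and define the parameters of *layer $r$*:

- $s_r=\lfloor l(b_r)\rfloor+c_0$;
- $q_r$ is the power of two with $w^2\delta_k\le1/q_r<2w^2\delta_k$;
- $m_r$ is the largest multiple of $q_r$ not exceeding $(1-1/w)a_r$;
- $N_r$ is the least power of two with $N_r\ge b_r$.

Our assumptions give $s_r<a_r$ and $q_r\le a_r/w^2$. Hence $q_r$ divides $N_r$, and
$$m_r\ge(1-2/w)a_r\ge a_r/2>q_r. \tag{1}$$

We also have $\sum_r1/q_r\le4\sum_{k\in K}w_k^3\delta_k\le1/200$. A residue class modulo $2^j$ corresponds to a word of $j$ low-order bits, and disjoint classes correspond to a prefix-free set of words. So the Kraft–Chaitin algorithm provides pairwise disjoint classes $P_r\subset\mathbb Z$ modulo $q_r$, with $P_r$ computable from $q_1,\dots,q_r$.

A *key* of layer $r$ is a table that assigns $m=m_r$ bits $e_0,\dots,e_{m-1}$ to each class modulo $N_r$ contained in $P_r$. For every $t\in P_r$ the layer has the *check*
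$$\xi_{t-m}+e_1\xi_{t-m+1}+\dots+e_{m-1}\xi_{t-1}+\xi_t=e_0\pmod 2,$$
whose bits are taken from the entry for $t\bmod N_r$. Its *ends* are $t-m$ and $t$. The positions strictly between them form its *interior*.

Both ends lie in $P_r$. Therefore, over all layers, each integer is the left end of at most one check and the right end of at most one check.

For an integer $\theta$, place $n$-bit strings in the *window* $[\theta+1,\theta+n]$. Let $V(\theta,n)$ be the set of strings that satisfy all checks lying entirely inside the window. Only layers with $m_r<n$ contribute. By (1) there are finitely many of them, and we denote the last by $\rho(n)$.

Define a distribution $\mu_n$ as follows. Choose $\theta$ uniformly modulo any power of two divisible by the periods $N_r$ of the contributing layers. Then choose $x$ uniformly in $V(\theta,n)$.

**Lemma 1.** *The size of $V(\theta,n)$ does not depend on the keys and is at least $2^{0.995n}$. For any keys, the $\mu_n$ are the sample distributions of a stationary source.*

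*Proof.* Choose the bits from left to right. A bit is forced if it is the right end of a check inside the window, and is free otherwise. A contributing layer $r$ has at most $\lceil(n-m_r)/q_r\rceil\le n/q_r$ checks there. So at most $n/200$ bits are forced.

Deleting the last bit maps $V(\theta,n+1)$ onto $V(\theta,n)$, and all fibres have the same size, 1 or 2. Left ends are distinct too, so deleting the first bit maps $V(\theta,n+1)$ onto $V(\theta+1,n)$ in the same way. Averaging over $\theta$, we see that both $n$-bit marginals of $\mu_{n+1}$ equal $\mu_n$. Kolmogorov's extension theorem completes the proof. ∎

Let $n\in J_r$, and let $k$ and $w$ belong to this layer. Let $R$ be the number of checks of layer $r$ inside the window. From $n-m_r\ge n/w$ and $\delta_k\ge d(n)/n$ we get
$$w\,d(n)-1\le R\le n/q_r=o(n),\qquad q_r\le\frac{n}{w^2d(n)}. \tag{2}$$

Now let $\rho=\rho(n)\ge r$, and let $w'$ be the value of $w$ for layer $\rho$. The choice of $J_\rho$ gives $l(b_\rho)\le(1+1/w')\,i(a_\rho)$. By (1), $a_\rho<n/(1-2/w')$, so admissibility gives $i(a_\rho)\le i(n)/(1-2/w')$. Finally, $\log b_\rho=o(s_\rho)$ because $l(n)/\log n\to\infty$. Together these yield
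$$s_r\le s_\rho,\qquad s_\rho+O(\log b_\rho)\le(1+o(1))\,i(n). \tag{3}$$

### A.2 Choosing the keys

Let $n\in J_r$ and fix a window. Let $W=W(\theta,n)\supseteq V(\theta,n)$ consist of the $n$-bit strings that satisfy the $R$ checks of layer $r$ inside the window. Let $\Delta(x,y)$ be the number of these checks whose interior contains a position where $x$ and $y$ differ.

Call $(n,p)$ *relevant* if $|p|\le s_r$ and $U(p,x)$ halts for all $x$ of length $n$. In that case let $B_p(x)$ be the set encoded by $U(p,x)$. Call $(\theta,x)$ *bad* if, for some relevant $(n,p)$ and some $T\in\{1,\dots,n\}$,
$$\big|\{y\in B_p(x)\cap W:\ \Delta(x,y)\ge T\}\big|>n^4\,2^{|p|-T}\,|B_p(x)|. \tag{4}$$
Let $\Phi(n)$ be the probability of a bad pair in the experiment defining $\mu_n$. It is a rational-valued function of finitely many keys.

**Lemma 2.** *The keys can be chosen so that $\sum_n\Phi(n)\le2$ and the list $D_r$ of the parameters and keys of the first $r$ layers satisfies $C(D_r|\Omega_{s_r})=O(\log b_r)$.*

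*Proof.* Let $n\in J_r$. Fix $\theta$ and all keys except that of layer $r$. Choose this key uniformly, and then choose $x$ uniformly in $V(\theta,n)$.

The size of $V(\theta,n)$ does not depend on the key. Hence, conditionally on $x$, the key is uniform among those for which $x\in W$. Different checks in the window use different table entries, since $n\le N_r$. So their coefficients $e_1,\dots,e_{m-1}$ remain independent and uniform, while each $e_0$ is determined by them and by $x$.

If $y$ differs from $x$ in the interior of a check, then $y$ satisfies that check with probability $1/2$, independently of the other checks. Thus $\Pr[y\in W\mid x]\le2^{-\Delta(x,y)}$.

The set $B_p(x)$ does not depend on the key. By Markov's inequality, (4) has probability at most $n^{-4}2^{-|p|}$. Sum over $T$ and $p$, using $s_r+1\le n$. This shows that the average of $\Phi(n)$ over the key of layer $r$ is at most $n^{-2}$, *whatever the other keys are*.

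Let $\Psi_r$ be the sum of $\Phi(n)$ over $J_1\cup\dots\cup J_r$. Having fixed the first $r-1$ keys, take the first key of layer $r$ that minimizes the average of $\Psi_r$ over all later keys. By induction on $r$, this average is at most the sum of $n^{-2}$ over $J_1\cup\dots\cup J_r$, and so at most 2. For fixed $r$ and large $r'$, the first $r'$ keys determine $\Psi_r$, and $\Psi_r\le\Psi_{r'}$. Hence the final value of every $\Psi_r$ is at most 2.

It remains to describe $D_r$. By (1), only layers $u$ with $a_u<2b_r$ affect lengths up to $b_r$. Their parameters are determined by $b_r$ and by the restrictions of $K$ and $(w_k)$ to the indices with $n_k<2b_r$. As $n_k\ge2^k$, this takes $O(\log b_r)$ bits.

Given these bits, the first $r$ keys are computable from the list of relevant pairs $(n,p)$ with $n\le b_r$. That list is computable from any upper bound on the running times of these programs $p$ on the corresponding $n$-bit inputs. The largest such time is determined by one pair $(n,p)$, so its complexity is at most some $s'=s_r+O(\log b_r)$. Hence $\Omega_{s'}$ and $s'$ yield an upper bound for it. Now apply (F1). ∎

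Fix these keys. The set $V=V(\theta,n)$ is determined by $D_\rho$, $n$ and $\theta\bmod N_\rho$. Likewise, $W$ is determined by $D_r$, $n$ and $\theta\bmod N_r$. By Lemma 2, (F1) and (3),
$$C(V),\ C(W)\le(1+o(1))\,i(n),\qquad C(W|\Omega_{s_r})=O(\log b_r). \tag{5}$$

Call a string $x$ of length $n\in\bigcup_rJ_r$ *typical* if there is a $\theta$ such that $x\in V=V(\theta,n)$, the pair $(\theta,x)$ is not bad, and $C(x|V)\ge\log|V|-2\log n$.

The sample fails to be typical with probability at most $\Phi(n)+2n^{-2}$. By the Borel–Cantelli lemma, almost surely all long samples with lengths in $\bigcup_rJ_r$ are typical. By ergodic decomposition, the same holds for some ergodic source. It therefore suffices to prove (a)–(d) for long typical strings.

### A.3 Models of a typical string

Fix a typical $x$ of length $n\in J_r$ together with its $\theta$. Write $q=q_r$ and $m=m_r$.

**Lemma 3.** *If $1\le T\le R$, then at most $2^{q(T+1)}\min(2^R,n^T)$ strings $y$ of length $n$ have $\Delta(x,y)<T$.*

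*Proof.* Number the checks of layer $r$ inside the window $1,\dots,R$ from left to right. Call a check *quiet* if $x$ and $y$ agree on its interior. Fewer than $T$ checks are not quiet. So the set of quiet checks is nonempty and can be chosen in at most $\min(2^R,n^T)$ ways.

Fix this set, and count the positions not covered by quiet interiors.

- If $u$ is the first quiet check, at most $qu$ positions precede its interior.
- If $v$ is the last one, at most $q(R-v+1)$ positions follow its interior.
- Between the interiors of consecutive quiet checks $u<v$ there are $\max(0,\,q(v-u)-m+1)\le q(v-u-1)$ positions, since $m>q$.

The total is at most $q(\Delta(x,y)+2)\le q(T+1)$. The string $y$ can differ from $x$ only at these positions. ∎

**Lemma 4.** *There is a constant $c_1$ with the following property. Let $B$ be an $s_r$-strong $\varepsilon$-sufficient statistic for $x$, where $\varepsilon\ge0$, and put*
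$$T=\lceil\varepsilon+CT(B|x)+C(W|B)+c_1\log n\rceil .$$
*If $T\le R$, then $\log|B|\le T+q(T+1)+\min(R,\,T\log n)$.*

*Proof.* Let $p$ be a shortest total program mapping $x$ to $B$. Then $(n,p)$ is relevant and $B=B_p(x)$.

We can specify $x$ by giving $B$, then $W$, then the position of $x$ in $B\cap W$. Each part has length $O(n)$, so
$$C(x)\le C(B)+C(W|B)+\log|B\cap W|+O(\log n).$$
Combining this with $C(B)+\log|B|\le C(x)+\varepsilon$, we obtain, for a large enough $c_1$,
$$|B\cap W|\ge2^{-\varepsilon-C(W|B)-O(\log n)}|B|\ge2n^4\,2^{|p|-T}|B| .$$
Since (4) fails, at least $n^42^{|p|-T}|B|\ge2^{-T}|B|$ strings $y\in B\cap W$ have $\Delta(x,y)<T$. Apply Lemma 3. ∎

*Proof of Theorem 1.* By typicality and Lemma 1,
$$C(x)\ge C(x|V)-O(1)\ge0.995n-O(\log n)\ge0.99n .$$

(a) Apply (F3) to $V$ and use (5).

(c) Let $B$ be any $s_r$-strong $d(n)$-sufficient statistic. This includes all $l(n)$-strong ones. By (3) and (5), the number $T$ in Lemma 4 is $O(d(n))$. Since $w\to\infty$, (2) shows that $T\le R$ for large $n$, and that both $q(T+1)$ and $R$ are $o(n)$. Hence $\log|B|=o(n)$, and
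$$C(B)\ge C(x)-\log|B|-O(\log n)=C(x)-o(n).$$

(b) A model of complexity at most $s_r-c_0$ is $s_r$-strong. If it were $d(n)$-sufficient, we have just seen that its complexity would be at least $0.99n-o(n)$, which exceeds $s_r$. Thus
$$\text{every $d(n)$-sufficient statistic for $x$ has complexity greater than } s_r-c_0=\lfloor l(b_r)\rfloor. \tag{6}$$
This implies (b).

(d) Here $b_r^\alpha\le l(b_r)\le n$, so $\log b_r=O(\log n)$. Let $B$ be $\varepsilon$-good. If $\varepsilon>d(n)/2$, the claimed bound is trivial, since $\log|B|=O(n)$.

Otherwise the model $S$ given by (F2) is $d(n)$-sufficient, so $C(S)>s_r-c_0$ by (6). Then (F2) and (F1) give $C(\Omega_{s_r}|B)=O(\log n)$, and (5) gives $C(W|B)=O(\log n)$. So $T=O(\varepsilon)$ in Lemma 4, and again $T\le R$. We conclude that $\log|B|=O(\varepsilon(q+\log n))$, where $q\le n/d(n)$ by (2). ∎

### A.4 Proof of Theorem 2

We show that samples with large gaps force a nonnegative quantity, an expected code length per bit, to decrease from one scale to a later one.

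Let $h_k$ be the power of two in $[n_k,2n_k)$, and put $\tau_k=d(h_k)/h_k$. Then $h_{k+1}\ge2h_k$ and $\tau_k\ge\delta_k/2$, so $\sum\tau_k=\infty$. For $u\ge1$, the recursion for $n_k$ gives
$$l(h_{k+u})\ge2^u\,i(n_k)\ge2^{u-1}\,i(h_k). \tag{7}$$

Call a sequence of events $E_k$ *rare* if
$$\sum_{k\le j}\Pr[E_k]\,\tau_k=o\Big(\sum_{k\le j}\tau_k\Big)\qquad(j\to\infty).$$
The termwise union of two rare sequences is rare. A rare sequence has $\liminf\Pr[E_k]=0$, so almost surely infinitely many of its events fail.

**Lemma 5.** *Let $f_k\ge0$ be real numbers defined for all large $k$, and let $a,b>0$. Suppose that for every large $u$ the inequality*
$$f_{k+u}\le f_k-\big(a\Pr[E_k]-b\,2^{-u}\big)\tau_k+O\big((\log h_k)/h_k\big)$$
*holds for all large $k$. Then the sequence $E_k$ is rare.*

*Proof.* Fix $u$ and sum over $k$. The differences $f_k-f_{k+u}$ telescope and the errors are summable. So the partial sums of $(a\Pr[E_k]-b2^{-u})\tau_k$ are bounded above. Since $\sum\tau_k=\infty$, the weighted averages of $\Pr[E_k]$ have upper limit at most $b2^{-u}/a$. Let $u\to\infty$. ∎

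In the next two proofs, $n=h_k$ and $M=h_{k+u}/h_k\ge2^u$. We cut the sample of length $Mn$ into blocks $y_1,\dots,y_M$ of length $n$. By stationarity, each block is distributed as the sample of length $n$.

Fix $c_2$ so that (F2), applied to $B=\{x\}$, gives a $(c_2\log n)$-sufficient statistic.

**Lemma 6.** *Let $E_k$ be the event that the sample of length $n=h_k$ has no $(c_2\log n)$-sufficient statistic of complexity at most $d(n)/c$. This sequence is rare.*

*Proof.* Put $s=\lfloor d(n)/c\rfloor=O(n)$. If a block $y$ has the stated property, the model $S$ that (F2) gives for $\{y\}$ has complexity greater than $s$. Hence $C(\Omega_s|y)=O(\log n)$ by (F1). Symmetry of information and (F1) then give
$$C(y|\Omega_s)\le C(y)-s+O(\log n).$$
For the other blocks, $C(y|\Omega_s)\le C(y)+O(1)$.

Let $Z$ be the number of blocks with the property. Describing $\Omega_s$ once and then all the blocks, we get
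$$C(y_1\dots y_M)\le s+\sum_jC(y_j)-sZ+O(M\log n).$$
Let $f_k$ be the expected complexity of the sample of length $h_k$, divided by $h_k$. Take expectations and divide by $Mn$. This gives the hypothesis of Lemma 5 with $a=b=1/c$. ∎

**Lemma 7.** *Let $E_k$ be the event that the sample of length $n=h_k$ has a $(c\log n)$-sufficient statistic of complexity at most $c\,i(n)$, but no $(d(n)/c)$-sufficient statistic of complexity at most $l(n)/c$. This sequence is rare.*

*Proof.* Define
$$\lambda_s(y)=\min\{C(B)+\lceil\log|B|\rceil:\ y\in B,\ C(B)\le s\}.$$
For large $n$ and $|y|=n$, the model $\{0,1\}^n$ shows that $\lambda_{l(n)/c}(y)\le2n$. Let $f_k$ be the expectation of $\lambda_{l(n)/c}/n$ on the sample of length $n=h_k$.

Put $s=\lfloor c\,i(n)\rfloor$. Every block satisfies $\lambda_s(y)\le\lambda_{l(n)/c}(y)$. A block with the stated property satisfies
$$\lambda_s(y)\le C(y)+O(\log n)\le\lambda_{l(n)/c}(y)-d(n)/c+O(\log n). \tag{8}$$

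Let $L=\sum_j\lambda_s(y_j)$. Let $A$ be the set of all concatenations of $M$ blocks of length $n$ for which this sum equals $L$. The function $\lambda_s$ is computable from $s$ and the number of halting programs of length at most $s$. Therefore
$$C(A)\le s+O(\log(Mn)).$$
If $2^{u-2}\ge c^2$, then $s\le l(Mn)/(2c)$ by (7). So $C(A)\le l(Mn)/c$ for large $k$.

At most $2^t$ sets have complexity exactly $t$. Hence at most $(s+1)2^v$ blocks have $\lambda_s=v$. There are at most $(2n+1)^M$ sequences of values $v$, so $\log|A|\le L+O(M\log n)$. Using $A$ as a model, we obtain
$$\lambda_{l(Mn)/c}(y_1\dots y_M)\le s+\sum_j\lambda_s(y_j)+O(M\log n).$$
Take expectations, apply (8) and divide by $Mn$. Since $s/(Mn)\le c\,2^{-u}\tau_k$, we get the hypothesis of Lemma 5 with $a=1/c$ and $b=c$. ∎

Lemma 7 proves (i), and Lemma 6 proves (iii). For (ii) we may assume $c\ge c_2$, since increasing $c$ strengthens the claim. If $i=d$, a sample of length $h_k$ that violates (ii) belongs to the event of Lemma 6 or to that of Lemma 7. The union of these sequences is rare, which proves (ii). ∎

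### A.5 Proof of Theorem 3

We repeat the construction with $\theta=0$ and finite layers. Take $a_1$ large and put
$$a_{r+1}=\lceil1.01a_r\rceil,\quad b_r=a_{r+1}-1,\quad m_r=\lfloor0.99a_r\rfloor,\quad s_r=\lfloor\gamma b_r\rfloor+c_0,\quad q_r=1000 .$$
Layer $r$ has one check, with its own table entry, for every right end $t\in(m_r,b_r]$ with $t\equiv r\pmod{1000}$.

Since $m_{r+3}>b_r$, each position lies in at most three of the ranges $(m_r,b_r]$, and no two checks share a right end. So the uniform distributions on the sets $V(0,n)$ are consistent under deleting the last bit, and they define a source. The size of $V(0,n)$ is independent of the keys, and its logarithm is at least $0.997n-O(\log n)$.

The proofs of Lemmas 2–4 apply unchanged. They use neither the distinctness of left ends, nor the averaging over $\theta$, nor that $q_r$ is a power of two. Thus almost surely all long samples are typical, and so have complexity at least $0.99n$.

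For large $n\in J_r$, in place of (2), (3) and (5) we now have
$$10^{-5}n-1\le R\le10^{-3}n,\qquad s_r,\ C(V),\ C(W)\le1.03\gamma n .$$
The second group of bounds holds because $m_\rho<n$ implies $b_\rho\le(1.01/0.99)\,n+O(1)$. Property (a) follows from (F3).

Let $B$ be an $s_r$-strong $\gamma n$-sufficient statistic. In Lemma 4 we have $T\le4\gamma n\le R$. Hence $\log|B|\le0.006n$ and $C(B)\ge0.98n$. This proves (c). It also proves (b), because a model of complexity at most $\gamma n$ is $s_r$-strong. By Corollary 1, this source cannot be stationary. ∎
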